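# Indirect Inference versus the Iterated Bootstrap: Sharp Dimension Thresholds for Bias Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Just Identified iNdirect Inference estimator (JINI) is the fixed point of an iteration whose first step is the usual bootstrap bias correction. We ask whether solving for the fixed point allows more parameters than stopping early. We give an exact answer for logistic regression with bounded linear predictors, over all deterministic designs with leverage of order $p/n$. The bootstrap bias corrected estimator is asymptotically normal and correctly centered for all such designs if and only if $p=o(n^{3/5})$. With $k$ iterations, or $k$ nested bootstrap levels, the condition is $p=o\{n^{(2k+1)/(3k+2)}\}$, so no fixed $k$ reaches $n^{2/3}$. For JINI the condition is $p=o(n^{3/4})$. When responses are misclassified at rate $\epsilon$ and the initial estimator ignores this, the sharp condition for JINI is $p(p/n+\epsilon)=o(n^{1/2})$. We assume nothing about the bias function, and we prove that the equation defining JINI has a unique solution with probability tending to one.

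## 1 Introduction

Simulation offers two ways to correct the bias of an estimator. The parametric Bootstrap Bias Corrected estimator (BBC) subtracts the bias evaluated at the original estimate. JINI subtracts the bias evaluated at the corrected estimate itself, which requires solving an equation. It is natural to ask what this additional work achieves.

With a fixed number $p$ of parameters and a sample of size $n$, both methods typically leave a bias of order $n^{-2}$ (MacKinnon and Smith, 1998). Zhang et al. (2022) let $p$ diverge and obtain better bounds for JINI than for BBC when the leading bias is linear in the parameter. Without linearity, their bounds for the two methods coincide. Linearity is a real restriction. Already for a single logit $\theta$, the Maximum Likelihood Estimator (MLE) has leading bias $\sinh(\theta)/n$.

In this paper, we compare the methods by the number of parameters each can handle before normal confidence intervals fail. By this measure JINI is strictly better than BBC, and also strictly better than any fixed number of bootstrap iterations.

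### 1.1 A Motivating Example

Let $\sigma(t)=e^t/(1+e^t)$ and let $T$ be even. Consider the logistic regression in Table 1, with parameters $(\alpha,\psi,\lambda_1,\ldots,\lambda_N)$ and true values $(1,\psi_0,0,\ldots,0)$.

**Table 1.** A design with one skewed covariate.

| Part | Observations | Linear predictor |
|---|---|---|
| I | $N$ groups of size $T$ | $\alpha+N^{-1/2}\psi\pm\lambda_g$, each sign on half of group $g$ |
| II | $NT$ | $\alpha-N^{-1/2}\psi$ |
| III | $2T$ | $\psi$ |

The columns of this design are orthogonal and every leverage is $\mathcal O(p/n)$. The covariate attached to $\psi$ is skewed, since a fraction of order $1/p$ of the observations carries half of its sum of squares.

Estimating the $\lambda_g$ biases the linear predictors in Part I by order $p/n$. The skewed covariate amplifies this to order $p^{3/2}/n$ in Part III. Supplementary Material E shows that, in the relevant range, the mean of the initial estimate of $\psi$ is approximately
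$$
\phi(\psi)=F^{-1}\{F(\psi)+\omega\},\qquad F(\psi)=\sigma(\psi)+\sigma'(1)\psi,\qquad \omega=\frac{\tanh(1/2)\sqrt N}{4T}\asymp\frac{p^{3/2}}n. \tag{1}
$$
JINI inverts $\phi$. BBC inverts it only to first order and leaves an error of order $\omega^2$. The standard error is of order $(p/n)^{1/2}$, so BBC fails once $p$ is of order $n^{3/5}$.

### 1.2 Main Results and Contributions

The example turns out to be a worst case for the bootstrap. Table 2 gives the resulting thresholds.

**Table 2.** Necessary and sufficient conditions for valid inference on every contrast, over all designs with leverage $\mathcal O(p/n)$.

| Estimator | Condition |
|---|---|
| Initial estimator | $p=o(n^{1/2})$ |
| BBC | $p=o(n^{3/5})$ |
| $k$ iterations, or $k$ nested levels | $p=o\{n^{(2k+1)/(3k+2)}\}$ |
| JINI | $p=o(n^{3/4})$ |
| JINI, misclassification rate $\epsilon$ ignored by the initial estimator | $p(p/n+\epsilon)=o(n^{1/2})$ |

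The first row is the classical quadratic barrier. The bootstrap exponents $3/5,5/8,7/11,\ldots$ increase to $2/3$, which is strictly below the exponent of JINI.

The result for JINI holds for arbitrary designs in terms of their largest leverage. Beyond $p=n^{2/3}$, the initial estimator need not estimate every linear predictor consistently, so an expansion around the true parameter is unsuitable. We expand it around a shifted center, about which every coordinate has small fluctuations, and control the shift only in Euclidean norm.

### 1.3 Related Work

Indirect inference is due to Gouriéroux et al. (1993). The Iterative Bootstrap (IB) is due to Kuk (1995), and Guerrier et al. (2019) connect the two. For fixed $p$, comparisons with the bootstrap and the role of the curvature of the bias function appear in MacKinnon and Smith (1998), Gouriéroux et al. (2000) and Arvanitis and Demos (2015).

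The closest work is Zhang et al. (2022). Their normality results assume that the initial estimator is already asymptotically normal around its limit. For an inconsistent, root-$n$ initial estimator they require $p^4/n\to0$ and bound the bias by $\mathcal O(p^2/n)$. Zhang, Guerrier and Li (2024) treat JINI in fixed design logistic regression. They assume $p^2\log(n)/n\to0$ and bounded fourth moments of all projections of the covariates, and bound the bias by $\mathcal O\{(p/n)^{3/2}\}$. For well conditioned designs with leverage $\mathcal O(p/n)$, our bound is $\mathcal O\{(p/n)^2+\epsilon p/n\}$.

The quadratic barrier goes back to Portnoy (1988). For independent and identically distributed data, Lin et al. (2024) show that the jackknife reaches $p=n^{2/3}$, up to logarithms, under light tail conditions. Chang and Kuchibhotla (2026) develop higher order corrections based on sample splitting. Koltchinskii (2022) shows that the nested bootstrap of Hall and Martin (1988) reaches any exponent below one for sufficiently smooth functionals, provided the error of the base estimator is close to a centered Gaussian vector. Our lower bound shows that nesting can stall at $2/3$ when the base estimator is biased.

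The exponent $3/4$ is familiar from analytical corrections in stratified models (Sartori, 2003; Hahn and Newey, 2004; Lunardon, 2018). We obtain it for JINI without any stratification. Our example combines the incidental parameter bias of Neyman and Scott (1948) with an observation of Huber (1973): in robust linear regression, a fitted value can have bias of order $p^{3/2}/n$. Mammen (1989) develops expansions for that model under a related leverage condition.

### 1.4 Organization

Section 2 defines the estimators. Section 3 treats JINI and Section 4 treats the bootstrap corrections. Section 5 concludes, and Section 6 states and discusses the assumptions. The proofs are in the supplementary materials.

## 2 JINI and Bootstrap Bias Corrected Estimators

Let $X$ be a deterministic $n\times p$ matrix of full column rank, with rows $x_i^{\rm T}$. Write
$$
P=X(X^{\rm T}X)^{-1}X^{\rm T},\qquad h=\max_iP_{ii}\ \ge\ p/n .
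$$
A sequence of designs is *balanced* if $h=\mathcal O(p/n)$. Scalar functions act on vectors entrywise, and $\|\cdot\|$ is the Euclidean or operator norm.

We observe independent binary responses with
$$
\Pr{}_\theta(Y_i=1)=\nu(x_i^{\rm T}\theta),\qquad \nu=(1-\epsilon)\sigma,
$$
at $\theta=\theta_0$. The false negative rate $\epsilon\in[0,1/2]$ is known and may depend on $n$. The case $\epsilon=0$ is ordinary logistic regression.

The MLE can be infinite with positive probability, so it must be modified before its mean is taken. Our initial estimator $\hat\pi$ is the unique solution of
$$
X^{\rm T}\{Y-\mu(X\hat\pi)\}=0,
$$
where $\mu$ equals $\sigma$ on a large interval and has linearly growing tails (Assumption B). It is the ordinary logistic MLE whenever the fitted linear predictors lie in that interval. It ignores misclassification.

Let $\pi(\theta,n)=\mathbb E_\theta(\hat\pi)$ for $\theta\in\mathbb R^p$. With $\Theta$ as in Assumption A, JINI is any
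$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\|X\{\hat\pi-\pi(\theta,n)\}\|.
$$
It solves $\pi(\theta,n)=\hat\pi$ whenever this equation has a solution in $\Theta$.

The IB iterates are
$$
\tilde\theta_0=\hat\pi,\qquad \tilde\theta_{k+1}=\tilde\theta_k+\hat\pi-\pi(\tilde\theta_k,n).
$$
The nested bootstrap estimator with $k$ levels is
$$
\check\theta_k=\sum_{j=0}^k(-1)^j\binom{k+1}{j+1}\pi_j(\hat\pi),\qquad \pi_0(\theta)=\theta,\quad \pi_{j+1}(\theta)=\mathbb E_\theta\{\pi_j(\hat\pi)\}.
$$
Both $\tilde\theta_1$ and $\check\theta_1$ equal BBC.

Let $W=\operatorname{diag}\{\nu'(X\theta)\}$, $\Gamma=\operatorname{diag}[\nu(X\theta)\{1-\nu(X\theta)\}]$ and
$$
\Sigma(\theta)=(X^{\rm T}WX)^{-1}X^{\rm T}\Gamma X(X^{\rm T}WX)^{-1}.
$$
When $\epsilon=0$, this is the inverse Fisher information. For an estimator $\bar\theta$ and a vector $s\ne0$, define
$$
\mathcal Z(\bar\theta,s)=\frac{s^{\rm T}(\bar\theta-\theta_0)}{\{s^{\rm T}\Sigma(\theta_0)s\}^{1/2}}.
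$$
We call $\bar\theta$ *valid* along a sequence of designs if $\mathcal Z(\bar\theta,s)\overset D\to\mathcal N(0,1)$ for all sequences $s\neq0$ and all sequences $\theta_0$ satisfying Assumption A.

## 3 JINI with Arbitrary Designs

Taking expectations in the equation for $\hat\pi$ gives $X^{\rm T}\mathbb E_\theta\{\mu(X\hat\pi)\}=X^{\rm T}\nu(X\theta)$. Hence $\pi(\theta,n)=\hat\pi$ is exactly equivalent to
$$
X^{\rm T}\{Y-\nu(X\theta)+J(\theta)\}=0,\qquad J(\theta)=\mathbb E_\theta\{\mu(X\hat\pi)\}-\mu\{X\pi(\theta,n)\}. \tag{2}
$$
Thus JINI solves an adjusted score equation whose adjustment is a Jensen gap. The size of that gap depends on the fluctuations of $x_i^{\rm T}\hat\pi$ around its own mean. These are of order $h^{1/2}$ however large its bias is. This suggests that JINI can tolerate an initial estimator that is badly biased in some directions, as Theorem 1 confirms.

**Theorem 1.** *Under Assumptions A and B in Section 6, suppose that*
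$$
\rho\equiv n^{1/2}h(h+\epsilon)\to0 .
$$

1. *For large $n$, $\pi(\cdot,n)$ is injective on $\Theta$. For every $r>0$, we have $\pi(\hat\theta,n)=\hat\pi$ with probability $1-\mathcal O(n^{-r})$.*
2. *$\|X\{\mathbb E(\hat\theta)-\theta_0\}\|=\mathcal O(\rho)$.*
3. *JINI is valid, and remains so when $\Sigma(\theta_0)$ is replaced by $\Sigma(\hat\theta)$.*

For a balanced design with $\lambda_{\min}(X^{\rm T}X)\ge cn$, the second result reads
$$
\|\mathbb E(\hat\theta)-\theta_0\|=\mathcal O\left\{\frac pn\left(\frac pn+\epsilon\right)\right\}.
$$
JINI therefore multiplies the usual bias order $p/n$ by $p/n+\epsilon$. This is in line with Table 1 of Zhang et al. (2022), where $\epsilon=0.05$ and JINI is far less biased than the MLE, although their theory assigns both the same bias order.

The next result shows that both terms of $\rho$ are needed.

**Theorem 2.** *Under Assumption B, suppose that $p/n\to0$ and that $r_n=n^{-1/2}p(p/n+\epsilon)$ is bounded away from zero. For large $n$ there are designs with $h\le4p/n$, parameters satisfying Assumption A, and vectors $s$ such that*
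$$
\mathcal Z(\hat\theta,s)-\Delta_n\overset D\to\mathcal N(0,1)
$$
*for a deterministic sequence $\Delta_n\asymp r_n$.*

**Remark 1.** The proof of Theorem 1 shows that the map $X\theta\mapsto P\mu\{X\pi(\theta,n)\}$ is Lipschitz and strongly monotone on $X\Theta$. For a small fixed $c>0$, the update
$$
X\theta\ \leftarrow\ \operatorname{Proj}_{X\Theta}\big(X\theta+cP[Y-\mu\{X\pi(\theta,n)\}]\big)
$$
is therefore a contraction. It converges geometrically to JINI whenever (2) has a solution in $\Theta$.

## 4 Bootstrap Corrections with Arbitrary Designs

In this section $\epsilon=0$. With $b(\theta)=\pi(\theta,n)-\theta$, the IB iterates satisfy
$$
\tilde\theta_0-\hat\theta=b(\hat\theta),\qquad \tilde\theta_{k+1}-\hat\theta=b(\hat\theta)-b(\tilde\theta_k).
$$
The initial distance to JINI is at most of order $n^{1/2}h$ standard errors. Each step multiplies it by a factor governed by the largest bias of a single linear predictor, which can be of order $n^{1/2}h^{3/2}$. This leads to the following condition.

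**Theorem 3.** *Under Assumptions A and B, let $\epsilon=0$ and fix $k\ge0$. If $n^{k+1}h^{3k+2}\to0$, then $\tilde\theta_k$ and $\check\theta_k$ are valid.*

The design of Section 1.1 shows that the condition cannot be relaxed.

**Theorem 4.** *Under Assumption B, let $\epsilon=0$ and fix $k\ge0$. Suppose that $p/n\to0$ and that $p^{3k+2}/n^{2k+1}$ is bounded away from zero. For large $n$ there are designs with orthogonal columns and $h\le4p/n$, parameters satisfying Assumption A, and coordinate vectors $s$ such that $\mathcal Z(\hat\theta,s)\overset D\to\mathcal N(0,1)$, while for each $\bar\theta\in\{\tilde\theta_k,\check\theta_k\}$,*
$$
\mathcal Z(\bar\theta,s)=\mathcal Z(\hat\theta,s)+\Delta_n\{1+o_p(1)\},\qquad 
|\Delta_n|\asymp\min\left\{\left(\frac{p^{3k+2}}{n^{2k+1}}\right)^{1/2},\left(\frac np\right)^{1/4}\right\}.
$$
*Here $\Delta_n$ is deterministic and depends on the estimator.*

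Combining the four theorems, and passing to subsequences for necessity, gives the thresholds.

**Corollary 1.** *Under Assumptions A and B, let $p/n\to0$.*

1. *JINI is valid along every balanced sequence of designs if and only if $p(p/n+\epsilon)=o(n^{1/2})$. For $\epsilon=0$, this is $p=o(n^{3/4})$.*
2. *For $\epsilon=0$ and fixed $k$, each of $\tilde\theta_k$ and $\check\theta_k$ is valid along every balanced sequence of designs if and only if $p=o\{n^{(2k+1)/(3k+2)}\}$.*

For example, let $p\asymp n^{0.7}$. Normal intervals centered at JINI have asymptotically correct coverage for every contrast in every balanced design. For each fixed $k$, intervals of the same width centered at $\tilde\theta_k$ or $\check\theta_k$ can have coverage tending to zero. The failure is not caused by the tails of $\mu$. In the block of the design where it occurs, $\hat\pi$ equals the ordinary MLE with probability tending to one.

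**Remark 2.** The amplification requires a heavy tailed direction in the design. Suppose that $\|Xs\|_4\le Cn^{-1/4}\|Xs\|$ for all $s$, as follows from the conditions of Zhang, Guerrier and Li (2024). Then Hölder's inequality in (D.2) below replaces the factor $n^{1/2}h^{3/2}$ by $h$. The separation therefore does not show up under that standard moment condition.

## 5 Conclusions

In logistic regression, solving the indirect inference equation gives a guarantee that no fixed number of bootstrap corrections provides. The advantage does not depend on a linear bias function. It arises because JINI evaluates the bias at a point whose linear predictors are all accurate.

Our results concern exact expectations, bounded linear predictors and a fixed number of bootstrap steps. We have not studied Monte Carlo error. The proof of Theorem 1 also uses the linear tails of $\mu$, and we make no claim for other ways of regularizing the MLE.

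## 6 Technical Conditions

**Assumption A.** For a fixed $L\ge2$, we have $\|X\theta_0\|_\infty\le L$ and $\Theta=\{\theta:\|X\theta\|_\infty\le L+1\}$.

Assumption A keeps the success probabilities away from zero and one. It imposes no sparsity and no moment or eigenvalue condition on the design.

**Assumption B.** The fixed function $\mu:\mathbb R\to\mathbb R$ is infinitely differentiable and equals $\sigma$ on $[-L-3,L+3]$. Each of its derivatives of order at least one is bounded, and $\inf\mu'>0$.

Assumption B describes a choice made by the analyst. One can add to $\sigma'$ a smooth nonnegative function that vanishes on the stated interval and equals one outside a larger interval. Then $\hat\pi$ is a penalized logistic MLE whose convex penalty vanishes on a neighborhood of $\Theta$.

# Supplementary Materials

## A Notation and preliminary results

Products and powers of vectors are entrywise. Constants $c,C>0$ depend only on $L$, $\mu$, $k$ and any fixed exponents under discussion. All bounds are uniform in the design and in $\epsilon$, so they also apply to a block of a design.

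We write $Z=\mathcal O_m(a)$ if $(\mathbb E\|Z\|^r)^{1/r}\le C_ra$ for every $r\ge2$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $\mathcal O(h^r)$ for every $r$. When $\rho\to0$, eventually $n^{-1}\le h\le n^{-1/4}$. Union bounds over $n$ events then preserve this property, and variables bounded by a power of $n$ contribute negligibly to expectations on the complement.

We work with linear predictors $\eta=X\theta$ in the column space $\mathcal V$ of $X$. Put $\eta_0=X\theta_0$, $\hat\eta=X\hat\theta$ and $\mathcal B_r=\{\eta\in\mathcal V:\|\eta\|_\infty\le L+r\}$. The rows of $P$ have norm at most $h^{1/2}$, so
$$
\|a\|_\infty\le h^{1/2}\|a\|\qquad(a\in\mathcal V). \tag{A.1}
$$

For $w,\gamma\in[c,C]^n$, define
$$
A_w=X\{X^{\rm T}\operatorname{diag}(w)X\}^{-1}X^{\rm T},\qquad S=A_w\operatorname{diag}(\gamma)A_w,\qquad v(w,\gamma)=(S_{ii})_{i\le n}.
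$$
The symmetric matrices $A_w$ and $S$ vanish on $\mathcal V^\perp$, and their eigenvalues on $\mathcal V$ are bounded above and away from zero. Their rows thus have norm $\mathcal O(h^{1/2})$ and their entries are $\mathcal O(h)$. Also $P(w\,A_wa)=Pa$ for all $a$.

For $a\in\mathbb R^n$, let $G(a)\in\mathcal V$ solve $P\mu\{G(a)\}=Pa$. The solution exists and is unique by strong convexity, and it is smooth by the implicit function theorem. The mean value theorem gives $G(a)-G(a')=A_w(a-a')$ for some $w\in[c,C]^n$. Therefore
$$
\|G(a)-G(a')\|\le C\|P(a-a')\|,\qquad G\{\mu(\eta)\}=\eta\quad(\eta\in\mathcal V). \tag{A.2}
$$
We have $X\hat\pi=G(Y)$ and $\|G(Y)\|\le Cn^{1/2}$. Write $m(\eta)=\mathbb E_\eta\{G(Y)\}$. For $\eta\in\mathbb R^n$ with $\|\eta\|_\infty\le L+3$, define
$$
\gamma(\eta)=\nu(\eta)\{1-\nu(\eta)\},\qquad f(\eta)=\tfrac12\nu''(\eta)\,v\{\nu'(\eta),\gamma(\eta)\}.
$$
When $\epsilon=0$, $f$ is the response adjustment of Firth (1993).

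**Lemma 1.** *We have $\|v(w,\gamma)\|_\infty\le Ch$ and $\|v(w,\gamma)-v(w',\gamma)\|\le Ch\|w-w'\|$. Moreover,*
$$
\|f(\eta)\|_\infty\le Ch,\qquad \|Df(\eta)a\|\le Ch\|a\|,\qquad \|D^2f(\eta)[a,a]\|\le Ch\|a^2\|.
$$

*Proof.* The sup norm bounds follow from $S_{ii}\le Ch$. Write $A=A_w$ and $K_{ij}=A_{ij}^2+S_{ij}^2$. The symmetric nonnegative matrix $K$ has row sums at most $Ch$, so $\|K\|\le Ch$.

Along a smooth path $(w,\gamma)$, with $W=\operatorname{diag}(w)$ and $\Gamma=\operatorname{diag}(\gamma)$,
$$
\dot A=-A\dot WA,\qquad \dot S=-A\dot WS-S\dot WA+A\dot\Gamma A .
$$
Hence $|\dot v|\le CK(|\dot w|+|\dot\gamma|)$ entrywise.

The matrix $\ddot S$ is a sum of terms of the same form involving $\ddot W$ or $\ddot\Gamma$, and of terms $M_1D_1M_2D_2M_3$ with $M_l\in\{A,S\}$ and $D_l\in\{\dot W,\dot\Gamma\}$. By Cauchy–Schwarz and $\|M_2\|\le C$, the $i$th diagonal entry of such a term is at most $C\sum_jK_{ij}(\dot w_j^2+\dot\gamma_j^2)$ in absolute value. Thus
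$$
|\ddot v|\le CK(|\ddot w|+|\ddot\gamma|+\dot w^2+\dot\gamma^2).
$$
A linear path in $w$ gives the Lipschitz bound for $v$. Along $\eta+ta$, the product rule and $2|a_ia_j|\le a_i^2+a_j^2$ give $|\dot f|\le C(h|a|+K|a|)$ and $|\ddot f|\le C(ha^2+Ka^2)$. ∎

The next lemma constructs an approximate solution of an estimating equation around an arbitrary center. We use the following form of hypercontractivity (O'Donnell, 2014, Theorem 10.21). If $H$ is a polynomial of degree at most three in independent Bernoulli variables with means in $[c,1-c]$, then $\|H\|_{L^r}\le C_{r,c}\|H\|_{L^2}$ for every $r\ge2$.

**Lemma 2.** *Let $Y$ have independent Bernoulli entries with mean $q\in[c,1-c]^n$, and put $\xi=Y-q$. Let $g:\mathbb R\to\mathbb R$ have bounded derivatives of orders one to four. Fix $\bar\eta\in\mathbb R^n$, write $g_l=g^{(l)}(\bar\eta)$, and assume $g_1\ge c$. Put $A=A_{g_1}$ and $v=v\{g_1,q(1-q)\}$. Let $M$ be a deterministic matrix with $\|M\|\le Ch$.*

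*There are centered random vectors $u=A\xi$, $y$ and $z$ in $\mathcal V$ such that, for every deterministic $a$,*
$$
a^{\rm T}u=\mathcal O_m(\|a\|),\qquad a^{\rm T}y=\mathcal O_m(h^{1/2}\|a\|),\qquad a^{\rm T}z=\mathcal O_m(h\|a\|), \tag{A.3}
$$
*and such that $d=u+y+z$ satisfies*
$$
Pg(\bar\eta+d)=P\{g(\bar\eta)+\xi+\tfrac12g_2v+Mu+R\},\qquad R=\mathcal O_m(n^{1/2}h^2). \tag{A.4}
$$
*In particular, $u_i=\mathcal O_m(h^{1/2})$, $y_i=\mathcal O_m(h)$ and $z_i=\mathcal O_m(h^{3/2})$.*

*Proof.* Note that $\mathbb E(u^2)=v$. Define
$$
y=-\tfrac12A\{g_2(u^2-v)\},\qquad \chi=g_2uy+\tfrac16g_3u^3,\qquad z=-A(\chi-\mathbb E\chi)+AMu .
$$
Each bound in (A.3) implies the corresponding entrywise bound on taking $a$ to be a row of $P$. By hypercontractivity it suffices to bound variances, and we may assume $\|a\|=1$. The bounds for $u$ and $AMu$ are immediate.

*Variances.* Let $H$ be a polynomial of degree at most three on $\mathbb R^n$, and put $\partial^lH=(\partial_j^lH(Y))_{j\le n}$. The Efron–Stein inequality and Taylor's formula in each coordinate give
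$$
\operatorname{var}\{H(Y)\}\le C\sum_{l=1}^3\mathbb E\|\partial^lH\|^2. \tag{A.5}
$$
Let $A_j$ be the $j$th column of $A$, and let $A^{\circ l}$ be its entrywise power. Row sums give $\|A^{\circ2}\|\le Ch$ and $\|A^{\circ3}\|\le Ch^2$.

For $H=a^{\rm T}u^2$, the three vectors in (A.5) are $2A(au)$, $2A^{\circ2}a$ and $0$. The variance is $\mathcal O(h)$, which proves the bound for $y$.

For $H=a^{\rm T}u^3$, they are $3A(au^2)$, $6A^{\circ2}(au)$ and $6A^{\circ3}a$. The variance is $\mathcal O(h^2)$.

For $H=a^{\rm T}(uy)$, put $\bar u=A(au)$, so that $\mathbb E\|\bar u\|^2\le Ch$. Since $\partial_jy=-A(g_2uA_j)$ and $\partial_j^2y=-A(g_2A_j^2)$,
$$
\begin{aligned}
\partial^1H&=A(ay)-A(g_2u\bar u),\\
\partial_j^2H&=2(aA_j)^{\rm T}\partial_jy-\{A^{\circ2}(g_2\bar u)\}_j,\\
\partial_j^3H&=3(aA_j)^{\rm T}\partial_j^2y .
\end{aligned}
$$
We have $\mathbb E\|ay\|^2\le Ch^2$. Cauchy–Schwarz and hypercontractivity give
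$$
\mathbb E\|u\bar u\|^2\le C\sum_i\mathbb E(u_i^2)\,\mathbb E(\bar u_i^2)\le Ch^2 .
$$
Further, $\sum_j\|aA_j\|^2\le Ch$, $\mathbb E\|\partial_jy\|^2\le Ch^2$ and $\|\partial_j^2y\|^2\le Ch^3$. The three terms of (A.5) are therefore $\mathcal O(h^2)$, $\mathcal O(h^3)$ and $\mathcal O(h^4)$. This proves the bound for $z$.

*The mean of $\chi$.* With $\kappa=\mathbb E(\xi^3)$,
$$
\mathbb E(u_i^3)=\sum_jA_{ij}^3\kappa_j,\qquad \mathbb E(u_iy_i)=-\tfrac12(g_2A_i)^{\rm T}A^{\circ2}(\kappa A_i).
$$
Both are $\mathcal O(h^2)$, so $\|\mathbb E\chi\|\le Cn^{1/2}h^2$.

*The expansion.* Taylor's formula gives
$$
g(\bar\eta+d)=g(\bar\eta)+g_1d+\tfrac12g_2u^2+\chi+R_0,\qquad |R_0|\le C(|d^2-u^2-2uy|+|d^3-u^3|+d^4).
$$
Each entry of $R_0$ is $\mathcal O_m(h^2)$ by Hölder's inequality. Hence $R_0=\mathcal O_m(n^{1/2}h^2)$ by Minkowski's inequality. Finally,
$$
P(g_1d)=P\{\xi-\tfrac12g_2(u^2-v)-\chi+\mathbb E\chi+Mu\},
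$$
which gives (A.4) with $R=R_0+\mathbb E\chi$. ∎

**Lemma 3.** *Suppose that $\rho\to0$, and put $\bar m(\eta)=G\{\nu(\eta)-f(\eta)\}$. Uniformly in $\eta\in\mathcal B_3$:*

1. *$\|m(\eta)-\bar m(\eta)\|\le C\rho$;*
2. *$\operatorname{var}_\eta\{a^{\rm T}G(Y)\}\le C\|a\|^2$ for all $a$;*
3. *for each fixed $\delta>0$, $\|G(Y)-\bar m(\eta)\|_\infty\le h^{1/2-\delta}$ w.o.p. under $\eta$.*

*Proof.* Let $\bar\eta=\bar m(\eta)$. Since $\eta=G\{\sigma(\eta)\}$, (A.2) gives $\|\bar\eta-\eta\|\le Cn^{1/2}(h+\epsilon)$. Thus $\|\mu^{(l)}(\bar\eta)-\nu^{(l)}(\eta)\|\le Cn^{1/2}(h+\epsilon)$ for $l=1,2$. Lemma 1 yields
$$
\big\|\tfrac12\mu''(\bar\eta)\,v\{\mu'(\bar\eta),\gamma(\eta)\}-f(\eta)\big\|\le C\rho .
$$
Apply Lemma 2 with $g=\mu$, $q=\nu(\eta)$ and $M=0$. As $P\mu(\bar\eta)=P\{q-f(\eta)\}$, we get $P\mu(\bar\eta+d)=PY+\mathcal O_m(\rho)$. By (A.2),
$$
G(Y)=\bar m(\eta)+d+\mathcal O_m(\rho),
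$$
with a remainder in $\mathcal V$. The first two claims follow from $\mathbb E(d)=0$ and (A.3). By (A.1), each entry of $G(Y)-\bar m(\eta)$ is $\mathcal O_m(h^{1/2})$. Markov's inequality and a union bound give the third claim. ∎

## B Proof of Theorem 1

Define $\Phi(\eta)=P\mu\{m(\eta)\}$ and $\Psi(\eta)=P\{\nu(\eta)-f(\eta)\}$. The equation $m(\eta)=G(Y)$ is equivalent to $\Phi(\eta)=PY$. Since $\Psi=P\mu(\bar m)$, Lemma 3 gives
$$
\sup_{\mathcal B_3}\|\Phi-\Psi\|\le C\rho. \tag{B.1}
$$

*Injectivity.* Fix a unit vector $a\in\mathcal V$, and let dots denote derivatives in direction $a$ within $\mathcal B_3$. The first two derivatives of the likelihood, divided by the likelihood, are
$$
\ell_1=\sum_ia_i\frac{\nu'_i\xi_i}{\gamma_i},\qquad 
\ell_2=\sum_{i\ne j}a_ia_j\frac{\nu_i'\nu_j'\xi_i\xi_j}{\gamma_i\gamma_j}+\sum_ia_i^2\frac{\nu_i''\xi_i}{\gamma_i}.
$$
Both are centered and have bounded variance. Since $\dot m=\operatorname{cov}\{G(Y),\ell_1\}$ and $\ddot m=\operatorname{cov}\{G(Y),\ell_2\}$, Lemma 3(2) gives $\|\dot m\|+\|\ddot m\|\le C$. Hence $\|\dot\Phi\|+\|\ddot\Phi\|\le C$. Lemma 1 gives $\|\ddot\Psi\|\le C$.

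For $\eta\in\mathcal B_2$ and $0<t\le1$, we have $\eta+ta\in\mathcal B_3$. Taylor's formula and (B.1) imply
$$
\|\dot\Phi(\eta)-\dot\Psi(\eta)\|\le C(\rho/t+t).
$$
Take $t=\rho^{1/2}$. Lemma 1 gives $a^{\rm T}\dot\Psi\ge c-Ch$. It follows that, for large $n$,
$$
(\eta-\eta')^{\rm T}\{\Phi(\eta)-\Phi(\eta')\}\ge c\|\eta-\eta'\|^2\qquad(\eta,\eta'\in\mathcal B_2). \tag{B.2}
$$
So $\Phi$, and therefore $m$, is injective on $\mathcal B_1=X\Theta$.

*Existence.* Apply Lemma 2 with $g=\nu$, $\bar\eta=\eta_0$, $q=\nu(\eta_0)$ and $M=Df(\eta_0)$. When $\|d\|_\infty\le1$,
$$
\Psi(\eta_0+d)-PY=P\big[R-M(y+z)-\{f(\eta_0+d)-f(\eta_0)-Md\}\big].
$$
On this event, Lemma 1 and (B.1) give
$$
\|\Phi(\eta_0+d)-PY\|\le Q\equiv\|R\|+Ch\|y+z\|+Ch\|d^2\|+C\rho ,
$$
and $Q=\mathcal O_m(\rho)$.

Fix $\delta\in(0,1/2)$. We have $\|d\|_\infty\le h^{1/2-\delta}$ and $Q\le h^{-\delta}$ w.o.p. By (A.1), the closed ball in $\mathcal V$ with center $\eta_0+d$ and radius $Q/c$ then lies in $\mathcal B_1$. On its boundary, (B.2) gives
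$$
(\eta-\eta_0-d)^{\rm T}\{\Phi(\eta)-PY\}\ge0 .
$$
By Brouwer's theorem, $\Phi-PY$ has a zero in the ball. By injectivity this zero is $\hat\eta$, which proves the first result. Since $\|\hat\eta\|\le Cn^{1/2}$ always, we also obtain
$$
\hat\eta=\eta_0+u+y+z+\mathcal O_m(\rho),\qquad \|\hat\eta-\eta_0\|_\infty\le Ch^{1/2-\delta}\ \text{ w.o.p.} \tag{B.3}
$$

*Bias and normality.* Taking expectations in (B.3) proves the second result.

For the third, put $a=X(X^{\rm T}X)^{-1}s$ and rescale $s$ so that $\|a\|=1$. By (A.3) and (B.3),
$$
s^{\rm T}(\hat\theta-\theta_0)=(Aa)^{\rm T}\xi+o_p(1).
$$
The leading term has variance $a^{\rm T}Sa=s^{\rm T}\Sigma(\theta_0)s\asymp1$. Its independent summands are bounded by $\|Aa\|_\infty\le Ch^{1/2}$, so Lindeberg's theorem applies. Finally, evaluating $S$ at $\hat\eta$ instead of $\eta_0$ changes it by at most $C\|\hat\eta-\eta_0\|_\infty=o_p(1)$ in operator norm. ∎

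## C Proof of Theorem 2

*Completing a block.* Here and in Supplementary Material E, the hypotheses imply $p\to\infty$. We take $T=2\lceil n/p\rceil$, so that $T\to\infty$ and $T\le4n/p$.

It suffices to construct a block with at most $n/2$ rows, fewer than $p$ columns and leverage at most $4p/n$. To complete it, split the remaining rows as evenly as possible among the remaining columns. Let these columns be group indicators with true coefficients zero. Their leverages are at most $1/\lfloor n/(2p)\rfloor\le4p/n$.

The completed design is block diagonal, $\Theta$ is a product, and all estimators in Section 2 decouple over blocks.

*The block.* Take $N=\lfloor p/32\rfloor$ groups of size $T$. Each has its own linear predictor, with true value $-1$. Write $h=1/T$, and identify a constant vector with its value.

Within a group, $\hat\pi=\mu^{-1}(\bar Y)$. Its mean $m(x)$ is strictly increasing in the parameter $x$, so JINI is unique. The $N$ errors of JINI are therefore independent copies of a variable $D$. Applying (B.3) to one group gives
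$$
D=\frac{\bar Y-\nu(-1)}{\nu'(-1)}+\mathcal O_m(h). \tag{C.1}
$$
In particular, $\mathbb E(D^2)\asymp h$ and $\mathbb E|D|^3=\mathcal O(h^{3/2})$.

Expand $\mu^{-1}$ to fourth order around $\nu(x)$ and use the binomial moments. Uniformly in $x\in[-2,0]$,
$$
m(x)=\Pi(x)+h^2\Lambda(x)+\mathcal O(h^{5/2}),\qquad \Pi=\Pi_0+h\sinh(\Pi_0).
$$
Here $\Lambda$ has a uniformly bounded derivative, and
$$
\Pi_0(x)=\operatorname{logit}\{\nu(x)\}=x+\log(1-\epsilon)-\log(1+\epsilon e^x).
$$
On this interval $\Pi'\asymp1$ and $|\Pi'''|\le C(h+\epsilon)$. Also,
$$
-\Pi''(-1)=\frac{\epsilon/e}{(1+\epsilon/e)^2}+h\sinh(1)+\mathcal O(h\epsilon)\asymp h+\epsilon .
$$

We have $|D|\le1$ and $m(-1+D)=\hat\pi$ w.o.p., while $\mathbb E(\hat\pi)=m(-1)$. All these variables are bounded. Taking expectations gives
$$
0=\Pi'(-1)\,\mathbb E(D)+\tfrac12\Pi''(-1)\,\mathbb E(D^2)+\mathcal O\{(h+\epsilon)h^{3/2}\}.
$$
Hence $\mathbb E(D)\asymp h(h+\epsilon)$.

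Let $s$ average the $N$ coefficients. By (C.1) and Lyapunov's theorem, $\mathcal Z(\hat\theta,s)$ minus its mean converges to $\mathcal N(0,1)$. That mean is of order $(NT)^{1/2}h(h+\epsilon)\asymp r_n$. ∎

## D Proof of Theorem 3

Let $\epsilon=0$ and put
$$
\beta=n^{1/2}h,\qquad \tau=h^{1/2}\beta,\qquad \delta=\frac1{8k+8},
$$
so that $\rho=h\beta$. The hypothesis says that $\beta\tau^k\to0$, or equivalently $\tau^{k+1}=o(h^{1/2})$. It implies
$$
h\to0,\qquad \tau=\mathcal O(h^{2\delta}). \tag{D.1}
$$
For later use, we derive (D.2) to (D.6) from (D.1) alone. Note that (D.1) implies $\rho\to0$.

For $\eta\in\mathcal B_3$ and $0\le t\le k+1$, define
$$
\eta[t]=G\{\sigma(\eta)-tf(\eta)\},\qquad b_t(\eta)=\eta[t]-\eta .
$$
Then $\eta[0]=\eta$ and $\eta[1]=\bar m(\eta)$. By (A.1) and (A.2), $\|b_t\|\le C\beta$ and $\|b_t\|_\infty\le C\tau$.

Let $\eta,\eta+e\in\mathcal B_3$ and $b=b_t(\eta)$. Entrywise,
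$$
|\mu(\eta+e+b)-\mu(\eta+b)-\mu(\eta+e)+\mu(\eta)|\le C|be| .
$$
So $P\mu(\eta+e+b)$ differs from $P\{\sigma(\eta+e)-tf(\eta+e)\}$ by at most $C(\|be\|+h\|e\|)$. By (A.2) and (A.1),
$$
\|b_t(\eta+e)-b_t(\eta)\|\le C(\|be\|+h\|e\|)\le C\beta\|e\|_\infty\le C\tau\|e\|. \tag{D.2}
$$
For the observed sample, we work on the event that $m(\hat\eta)=G(Y)$, which holds w.o.p.

### D.1 Iterative bootstrap

Let $e_j=X\tilde\theta_j-\hat\eta$. As long as $\hat\eta+e_j\in\mathcal B_3$, Lemma 3 gives
$$
e_0=b_1(\hat\eta)+\mathcal O(\rho),\qquad e_{j+1}=b_1(\hat\eta)-b_1(\hat\eta+e_j)+\mathcal O(\rho). \tag{D.3}
$$
The remainders lie in $\mathcal V$ and are measured in Euclidean norm. Induction using (D.2) shows that, for $j\le k$,
$$
\|e_j\|\le C(\beta\tau^j+\rho),\qquad \|e_j\|_\infty\le C\tau,\qquad \hat\eta+e_j\in\mathcal B_2 .
$$
The case $j=0$ shows that $G(Y)\in\mathcal B_2$, so $\hat\pi$ is the ordinary MLE.

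If $\beta\tau^k\to0$, then $\|e_k\|\to0$. As in Supplementary Material B, the change in any standardized contrast is at most $C\|e_k\|$. Theorem 1 now shows that $\tilde\theta_k$ is valid.

### D.2 Nested bootstrap

Write $m_j(X\theta)=X\pi_j(\theta)$. If $\eta$ and $\eta[1]$ lie in $\mathcal B_3$, then for $j\le k$,
$$
(\eta[1])[j]=G\{\sigma(\eta)-f(\eta)-jf(\eta[1])\}=\eta[j+1]+\mathcal O(\rho), \tag{D.4}
$$
by Lemma 1. We claim that
$$
\|m_j(\eta)-\eta[j]\|\le Ch^\delta\qquad(\eta\in\mathcal B_{3-j/(k+1)},\ 0\le j\le k). \tag{D.5}
$$

This is clear for $j=0$. Assume it holds for some $j<k$. Take $\eta\in\mathcal B_{3-(j+1)/(k+1)}$ and let $Y^*$ be a sample generated under $\eta$. By Lemma 3(3), w.o.p. $G(Y^*)$ is within $h^{1/2-\delta}$ of $\eta[1]$ in sup norm, and both lie in $\mathcal B_{3-j/(k+1)}$.

Since $\beta h^{1/2-\delta}=\tau h^{-\delta}=\mathcal O(h^\delta)$, the induction hypothesis and (D.2) give
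$$
m_j\{G(Y^*)\}=G(Y^*)+b_j(\eta[1])+\mathcal O(h^\delta)\quad\text{w.o.p.}
$$
All terms are $\mathcal O(n^{1/2})$ on the complement. Taking expectations, and using Lemma 3(1) and (D.4), proves (D.5) for $j+1$.

For the observed sample, $G(Y)=\hat\eta[1]+\mathcal O(\rho)$ lies in $\mathcal B_2$. Combining (D.2), (D.4) and (D.5) gives $m_j\{G(Y)\}=\hat\eta[j+1]+\mathcal O(h^\delta)$. Therefore
$$
X\check\theta_k-\hat\eta=-\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j\hat\eta[j]+\mathcal O(h^\delta). \tag{D.6}
$$

The sum is a finite difference of order $k+1$. Its norm is at most the supremum of $\|\partial_t^{k+1}\hat\eta[t]\|$ over $0\le t\le k+1$. With $w=\mu'(\hat\eta[t])$, the first derivative is $-A_wf(\hat\eta)$, which has norm at most $C\beta$.

The function $t\mapsto P\mu(\hat\eta[t])$ is affine. For $r\ge2$, the $r$th derivative of $\hat\eta[t]$ is therefore $-A_w$ applied to a finite sum of products
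$$
\mu^{(l)}(\hat\eta[t])\prod_{i=1}^l\partial_t^{r_i}\hat\eta[t],\qquad l\ge2,\quad r_i\ge1,\quad \sum_ir_i=r .
$$
Bound one derivative factor in Euclidean norm and the others in sup norm, using (A.1). Induction gives $\|\partial_t^r\hat\eta[t]\|\le C\beta\tau^{r-1}$.

Thus $\|X\check\theta_k-\hat\eta\|\le C(\beta\tau^k+h^\delta)\to0$, and $\check\theta_k$ is valid. ∎

## E Proof of Theorem 4

Take the block in Table 1, with $T=2\lceil n/p\rceil$ and
$$
N=\min\{\lfloor p/32\rfloor,\ \lfloor T^{2-1/(2k+2)}\rfloor\}\to\infty .
$$
It has $2(N+1)T\le n/2$ rows and $N+2$ columns. Complete it as in Supplementary Material C. From now on, $X,h,\beta,\tau$ and $\rho$ refer to the block.

The columns for $\alpha$, $\psi$ and $\lambda_g$ are orthogonal, with squared norms $2NT$, $4T$ and $T$. Hence $1/T\le h\le2/T$ and
$$
\beta\asymp(N/T)^{1/2},\qquad \tau\asymp\omega\asymp N^{1/2}/T\le T^{-2\delta}.
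$$
So (D.1) holds, and Theorem 1 applies to the block. Let $s$ select $\psi$. Then $\mathcal Z(\hat\theta,s)\overset D\to\mathcal N(0,1)$ and $s^{\rm T}\Sigma(\theta_0)s\asymp h$.

With $F$ as in (1), the function $F^{-1}$ is real analytic. It is not a polynomial, because its derivative is bounded and not constant. We can thus fix $\psi_0\in(0,1)$ with $(F^{-1})^{(k+1)}\{F(\psi_0)\}\ne0$. Also $F''(\psi_0)=\sigma''(\psi_0)\ne0$.

Call Parts I and II the *bulk*. For $\eta\in\mathcal V$, let $\psi(\eta)$ be its value on Part III, which is its $\psi$ coefficient. Put
$$
\zeta=h^{1/2-\delta}+N^{-1/2},\qquad \phi_t(x)=F^{-1}\{F(x)+t\omega\}.
$$

**Lemma 4.** *Uniformly in $\eta\in\mathcal B_2$ and $0\le t\le k+1$, the bulk entries of $b_t(\eta)$ are $\mathcal O(h)$. If in addition the bulk entries of $\eta$ are uniformly $1+\mathcal O(\zeta)$, then*
$$
\psi(\eta[t])=\phi_t\{\psi(\eta)\}+o(h^{1/2}).
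$$

*Proof.* Write $b=b_t(\eta)$, with coefficients $b_\alpha$, $b_\psi$ and $b_{\lambda_g}$. Since $\|b\|_\infty\le C\tau$, we have $\eta+b\in\mathcal B_3$. Therefore
$$
X^{\rm T}\{wb+tf(\eta)\}=0,\qquad w=\int_0^1\sigma'(\eta+rb)\,dr. \tag{E.1}
$$
Orthogonality and $\|b\|\le C\beta$ give $b_\alpha=\mathcal O(h)$ and $N^{-1/2}b_\psi=\mathcal O(h)$. The equation for $\lambda_g$ in (E.1) then gives
$$
|b_{\lambda_g}|\sum_{i\in g}w_i\le CTh .
$$
So $b_{\lambda_g}=\mathcal O(h)$, which proves the first claim.

Under the additional hypothesis, both $w_i$ and $\sigma'(\eta_i)$ equal $\sigma'(1)+\mathcal O(\zeta)$ on the bulk. Write $\psi=\psi(\eta)$. In the positive semidefinite order, $X^{\rm T}\operatorname{diag}\{\sigma'(\eta)\}X$ is then within a factor $1+\mathcal O(\zeta)$ of
$$
\operatorname{diag}\{2NT\sigma'(1),\ 2TF'(\psi),\ T\sigma'(1),\ldots,T\sigma'(1)\}.
$$
As $\epsilon=0$, we have $f_i=\sigma''(\eta_i)(A_{\sigma'(\eta)})_{ii}/2$. Consequently,
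$$
f_i=\frac{\sigma''(1)}{2T\sigma'(1)}+\mathcal O(\zeta h)\ \text{ on I},\qquad f_i=\mathcal O(\zeta h)\ \text{ on II},\qquad f_i=\mathcal O(h)\ \text{ on III}.
$$

The bulk part of the $\psi$ column is orthogonal to all other columns. Its squared norm is $2T$, and its absolute entries sum to $2TN^{1/2}$. The equation for $\psi$ in (E.1) therefore reads
$$
2T\{\sigma(\psi+b_\psi)-\sigma(\psi)\}+2T\sigma'(1)b_\psi+\frac{tN^{1/2}\sigma''(1)}{2\sigma'(1)}=\mathcal O(\zeta N^{1/2}+1).
$$
Since $\sigma''(1)/\sigma'(1)=-\tanh(1/2)$, this is
$$
F(\psi+b_\psi)=F(\psi)+t\omega+\mathcal O(\zeta\tau+h).
$$
Finally, $\zeta\tau=\mathcal O(h^{1/2+\delta}+h)$ and $F'\ge\sigma'(1)>0$. ∎

We work on the event that $m(\hat\eta)=G(Y)$ and the sup norm bound in (B.3) holds. On this event, $\hat\psi=\psi(\hat\eta)\to\psi_0$, and $\hat\eta$ satisfies both hypotheses of Lemma 4.

*Iterative bootstrap.* By (D.3), (A.1) and the first claim of Lemma 4, the bulk entries of each $e_j$ are $\mathcal O(h)$. So the second claim applies to every $\hat\eta+e_j$ with $j\le k$. With $\varepsilon_j=\psi(e_j)$, (D.3) becomes
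$$
\varepsilon_0=\phi_1(\hat\psi)-\hat\psi+o(h^{1/2}),\qquad 
\varepsilon_{j+1}=\varepsilon_j+\phi_1(\hat\psi)-\phi_1(\hat\psi+\varepsilon_j)+o(h^{1/2}).
$$
As $x\to\psi_0$ and $\omega\to0$,
$$
\phi_1(x)-x\sim\frac\omega{F'(\psi_0)},\qquad 1-\phi_1'(x)=\frac{F'\{\phi_1(x)\}-F'(x)}{F'\{\phi_1(x)\}}\sim\omega\frac{F''(\psi_0)}{F'(\psi_0)^2}.
$$
The mean value theorem and induction give
$$
\psi(X\tilde\theta_k)-\hat\psi=\omega^{k+1}\left\{\frac{F''(\psi_0)^k}{F'(\psi_0)^{2k+1}}+o(1)\right\}+o(h^{1/2}). \tag{E.2}
$$

*Nested bootstrap.* Apply Lemma 4 to each term of (D.6), and (A.1) to its remainder. Up to $o(h^{1/2})$, the result is $(-1)^k$ times the forward difference of order $k+1$ of $F^{-1}$ at $F(\hat\psi)$, with step $\omega$. Hence
$$
\psi(X\check\theta_k)-\hat\psi=\omega^{k+1}\left[(-1)^k(F^{-1})^{(k+1)}\{F(\psi_0)\}+o(1)\right]+o(h^{1/2}). \tag{E.3}
$$

The constants in (E.2) and (E.3) are nonzero. After division by the standard error, each leading term has absolute value of order
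$$
T^{1/2}\omega^{k+1}\asymp\left(\frac{N^{k+1}}{T^{2k+1}}\right)^{1/2}\asymp\min\left\{\left(\frac{p^{3k+2}}{n^{2k+1}}\right)^{1/2},\left(\frac np\right)^{1/4}\right\}.
$$
This quantity is bounded away from zero, so it absorbs the remaining $o(1)$ terms. ∎
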